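# Optimal control of a semilinear parabolic equation with singular arcs and singular actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quadratic growth in the state for a tracking problem governed by a heat equation with cubic nonlinearity, in which a bounded scalar control multiplies a fixed measure of dimension larger than $n-2$. This covers discontinuous profiles, Neumann boundary control, and point sources in one dimension. We define a Kelley function from the high frequency response of the actuator and prove a sufficient condition for growth, with no hypothesis on the structure of the control. The condition is necessary if the switching function is $C^1$ and the Kelley function is positive at the degenerate switching times outside the singular arcs. For actuators of fractional order, such as boundary fluxes, and for regular data, it is necessary and sufficient at every stationary control. We also prove the existence of the singular arc that Bonnans conjectured for a linear boundary control problem.

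**Keywords** parabolic equation, boundary control, singular arc, Kelley condition, quadratic growth, fractional Sobolev norm.

## 1. Introduction

This paper deals with the optimal control of the equation $\dot y-\Delta y+\gamma y^3=u(t)B$ by a bounded scalar control, the cost being affine in $u$. For ODEs, the second order theory of such problems rests on Kelley's condition [14] and on Goh's transform [13], which replaces a variation $v$ of the control by its primitive $w$; see Dmitruk [12] and Aronna et al. [1]. Moving a bang-bang switching time adds a quadratic term. For this see Osmolovskii and Maurer [17], and Poggiolini and Stefani [18] when a singular arc is also present.

Bonnans [6, Theorem 3.1] brought this theory to the above equation, relating growth in $\|w\|_2$ to coercivity of the transformed Hessian. He assumes $B\in W^{2,\infty}_0(\Omega)$, finitely many arcs, strong complementarity, and a positive Kelley function at all bang-bang junctions. Aronna, Bonnans and Kröner extended the method to bilinear systems [2] and to state constraints [3]. These works need a smooth actuator; in [2] it lies in the domain of the generator. The numerical example of [6], however, is a Neumann boundary control. There $B\notin L^2(\Omega)$, and neither the Kelley function of [6] nor its transformed Hessian is defined.

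Sufficient conditions for growth in the state, on enlarged critical cones, are due to Casas [7], Casas and Mateos [8], and Casas, Mateos and Rösch [9]. Christof and Wachsmuth [10] give abstract no-gap conditions through a curvature functional, which they compute for bang-bang controls. Negative fractional norms of a scalar control appear in the quadratic obstructions to controllability of Beauchard and Marbach [4]. Oscillating variations are used there and by Mazari-Fouquer and Nadin [15].

We extend the theorem of [6] to every measure $B$ satisfying (1) below, with neither finite structure nor complementarity (Theorem 3.1). Goh's transform is replaced by a Gårding type inequality in time and by the fact that the dual of the energy space is a Dirichlet space. The use of truncations in such spaces goes back to Mignot [16]. The necessity part of Theorem 3.1 keeps a smoothness hypothesis and a weakened junction hypothesis. Theorem 3.2 removes both when the data are regular and $B$ has fractional order $s\in(\frac12,1)$. The growth norm is then $\|w\|_{H^{1-s}}$, and every such $s$ occurs.

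Section 2 contains the setting and the tools, and section 3 the optimality conditions. In section 4 we prove the conjecture of [6, section 4]. Section 5 lists open questions.

## 2. Setting and preliminary results

### 2.1. Setting

Let $\Omega\subset\mathbb R^n$, $n\le3$, be a smooth bounded domain, and $Q:=\Omega\times(0,T)$. Let $A:=1-\Delta$, with homogeneous Dirichlet or Neumann conditions, have orthonormal eigenfunctions $e_k$ and eigenvalues $\lambda_k\ge1$, $k\ge0$. Set $E:=C_0(\Omega)$ in the Dirichlet case and $E:=C(\bar\Omega)$ in the Neumann case. We write $(\cdot,\cdot)$ for the scalar product of $L^2(\Omega)$ or $L^2(Q)$, $\asymp$ for two-sided bounds, and $\hat\psi(\omega):=\int e^{-i\omega t}\psi(t)\,dt$.

The *actuator* is a nonzero signed measure $B\in E^*$ such that, for some $d>n-2$,
$$|B|(\{x';\ |x'-x|\le r\})\le Cr^d\quad\text{for all }x\text{ and }r\le1.\tag{1}$$
Let $\gamma\ge0$, $\alpha\in\mathbb R$, $a<b$, $y_0\in E$, and $y_d\in L^{p_0}(Q)$ with $p_0\ge2$, $p_0>(n+2)/2$. The state $y[u]$ solves $\dot y-\Delta y+\gamma y^3=uB$, $y(0)=y_0$. The problem is
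$$\operatorname{Min}\ F(u):=\tfrac12\|y[u]-y_d\|_2^2+\alpha\int_0^Tu\,dt\quad\text{s.t. }a\le u\le b.\tag{P}$$
In the Neumann case, $B=g\,dS$ on $\partial\Omega$ stands for the boundary control $\partial_ny=u(t)g$.

Set $h(t):=e^{-tA}B$ for $t>0$ and $h(t):=0$ otherwise. We may assume $d<n$. The Gaussian bounds for the heat kernel [11, Ch. 3] give $\|h(t)\|_\infty\le Ct^{-(n-d)/2}$ and $\|h(t)\|_1\le C$. By interpolation and analyticity,
$$h\in L^1(0,T;E),\qquad\|h^{(j)}(t)\|_2\le C_jt^{s-1-j}\quad(t>0,\ j\ge0),\tag{2}$$
with $s=1-(n-d)/4\in(\frac12,1)$. These norms decay exponentially at infinity.

For a function $f$ on $Q$ and a finite measure $\mu$ on $[0,T]$, set
$$Lf(t):=\int_0^te^{-(t-r)A}f(r)\,dr,\qquad z^0[\mu]:=h*\mu .$$
The operator $L$ is compact on $L^2(Q)$. For bounded $q$, the Neumann series shows that $I-Lq$ is invertible on $L^2(Q)$ and $L^\infty(Q)$, with bounds depending only on $\|q\|_\infty$. The map $z^0$ is compact from $L^\infty(0,T)$ into $C(\bar Q)$, as one sees by approximating $h$ in $L^1(0,T;E)$ by step functions. It is injective, since some $b_k:=\int e_k\,dB$ is nonzero.

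The state equation means $y=e^{-tA}y_0+z^0[u]+L(y-\gamma y^3)$. It has a unique local solution with values in $E$. The function $\eta:=y-z^0[u]$ solves $\dot\eta-\Delta\eta+\gamma(\eta+z^0[u])^3=z^0[u]$. By the maximum principle the solution is global, and uniformly bounded over feasible controls. Compactness of $z^0$ then gives the existence of solutions of (P).

### 2.2. Optimality system and expansion of the cost

Fix a feasible $\bar u$ with state $\bar y$, and call $v$ *admissible* if $\bar u+v$ is feasible. Set $q:=1-3\gamma\bar y^2$. The costate $\bar p\in C([0,T];E)$ solves $\bar p=L^*\bar f$, where $\bar f:=\bar y-y_d+q\bar p$. The *switching function* is the continuous function
$$\Psi(t):=\alpha+\int\bar p(\cdot,t)\,dB=\alpha+\Lambda\bar f(t),\qquad\Lambda g(t):=\int_t^T(h(r-t),g(r))\,dr.$$
The linearized state and the Hessian are
$$z[\mu]:=(I-Lq)^{-1}z^0[\mu],\qquad\tilde Q(z):=\int_Q\kappa z^2,\qquad\kappa:=1-6\gamma\bar p\bar y .$$
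Note that $\kappa\in C(\bar Q)$ and $\kappa(\cdot,T)=1$.

Since $h\in L^2(Q)$, the map $\tau\mapsto z[\delta_\tau]\in L^2(Q)$ is continuous and vanishes at $T$, and $z[\mu]=\int z[\delta_\tau]\,d\mu(\tau)$. Hence $z$ maps bounded sets of measures to relatively compact sets. Moreover $z[\mu_k]\rightharpoonup0$ iff $z^0[\mu_k]\rightharpoonup0$, and in that case, $L$ being compact,
$$\|z[\mu_k]-z^0[\mu_k]\|_2\to0.\tag{3}$$

**Lemma 2.1.** *For admissible $v$, set $\delta y:=y[\bar u+v]-\bar y$. Then $\|\delta y\|_2\asymp\|z[v]\|_2$. As $\|z[v]\|_2\to0$, we have $\|\delta y-z[v]\|_2=o(\|z[v]\|_2)$ and*
$$F(\bar u+v)=F(\bar u)+\int_0^T\Psi v\,dt+\tfrac12\tilde Q(z[v])+o(\|z[v]\|_2^2).\tag{4}$$

*Proof.* We have $\delta y=z^0[v]+L(q_v\delta y)$ with $q_v$ uniformly bounded. So $\|\delta y\|_r\asymp\|z^0[v]\|_r$ for $r=2,\infty$. By compactness of $z^0$, $\|\delta y\|_\infty\to0$ when $\|z[v]\|_2\to0$.

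With $e:=\gamma(3\bar y\,\delta y^2+\delta y^3)$ we have $(I-Lq)\delta y=z^0[v]-Le$, which gives the estimate of $\delta y-z[v]$. Since $\bar y-y_d=(I-qL^*)\bar f$,
$$(\bar y-y_d,\delta y)=(\bar f,z^0[v]-Le)=\int_0^T(\Psi-\alpha)v\,dt-(\bar p,e).$$
Thus $F(\bar u+v)-F(\bar u)=\int\Psi v+\frac12\tilde Q(\delta y)-\gamma\int_Q\bar p\,\delta y^3$, and (4) follows. □

By (4), a local solution is *stationary*: $\bar u=a$ a.e. on $\{\Psi>0\}$ and $\bar u=b$ a.e. on $\{\Psi<0\}$. From now on $\bar u$ is stationary, so that $\Psi v=|\Psi||v|$ for admissible $v$.

**Lemma 2.2.** *If $y_0\in\operatorname{dom}(A^{1/2})$ and $y_d\in C^{1/2}([0,T];L^2(\Omega))$, then $\Psi\in C^1([0,T))$.*

*Proof.* By (2), $\int\|h(r+\ell)-h(r)\|_2\,dr\le C\ell^s$, so $z^0[\bar u]\in C^s([0,T];L^2)$. The operators $L$ and $L^*$ map $L^\infty(0,T;L^2)$ into $C^\theta([0,T];L^2)$ for all $\theta<1$. As $\bar y$ and $\bar p$ are bounded, $\bar f\in C^{1/2}([0,T];L^2)$.

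For $g$ in this class, differentiate $\int_{t+\varepsilon}^T(h(r-t),g(r))\,dr$ and let $\varepsilon\downarrow0$. Since $s>\frac12$, the derivatives converge locally uniformly on $[0,T)$, and
$$(\Lambda g)'(t)=-(h(T-t),g(t))-\int_t^T(\dot h(r-t),g(r)-g(t))\,dr.\tag{5}$$
The conclusion follows with $g=\bar f$. □

### 2.3. The energy norm

Define
$$G(\omega):=\hat h(\omega)=(i\omega+A)^{-1}B,\qquad m(\omega):=\|G(\omega)\|_2^2=\sum_k\frac{b_k^2}{\omega^2+\lambda_k^2},\qquad K(t):=\sum_k\frac{b_k^2e^{-\lambda_k|t|}}{2\lambda_k}.$$
Then $\hat K=m\in L^1(\mathbb R)$, and a direct computation gives
$$(z^0[\delta_t],z^0[\delta_{t'}])=K(t-t')-K(2T-t-t').\tag{6}$$
Denoting by $\mu^o$ the extension of $\mu$ that is odd about $T$, we get
$$\|z[\mu]\|_2^2\asymp\|z^0[\mu]\|_2^2=\frac1{4\pi}\int m\,|\widehat{\mu^o}|^2\,d\omega.\tag{7}$$

Let $w(t):=\mu([0,t])$. Then $\mu^o$ is the derivative of the even extension of $w$, which is supported in $[0,2T]$. Extension by zero is bounded on $H^\theta$ for $0\le\theta<\frac12$. So, if $m(\omega)\asymp\omega^{-2s}$ at infinity for some $s\in(\frac12,1]$, then
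$$\|z[\mu]\|_2\asymp\|w\|_{H^{1-s}(0,T)}.\tag{8}$$

The reciprocal of a nonzero Stieltjes function is a complete Bernstein function [19, Theorems 6.2 and 7.3]. For a series of the form of $m$, in which a zero eigenvalue is allowed, this says that
$$\frac1{m(\omega)}=c_0+c_1\omega^2+\int_{(0,\infty)}\frac{\omega^2}{\omega^2+r^2}\,\Pi(dr)=c_0+c_1\omega^2+\int_{\mathbb R}(1-\cos\omega t)j(t)\,dt.\tag{9}$$
Here $c_0,c_1\ge0$, $\Pi$ is a nonnegative measure, and $j(t):=\int\frac r2e^{-r|t|}\,\Pi(dr)$. Set
$$\mathcal E(\psi,\phi):=\tfrac12\iint(\psi(t)-\psi(t'))(\phi(t)-\phi(t'))\,j(t-t')\,dt\,dt'.$$
For $f\in L^2(Q)$, let $\phi_f(\tau):=(f,z[\delta_\tau])$, so that $(f,z[\mu])=\int\phi_f\,d\mu$.

**Lemma 2.3.** (i) *Every smooth function on $[0,T]$ vanishing near $T$ is of the form $\phi_f$.*

(ii) *For $f\in L^2(Q)$ and $\delta>0$ there exists $f_\delta$ with $\phi_{f_\delta}=\operatorname{sgn}(\phi_f)(|\phi_f|-\delta)_+$ and $\|f_\delta\|_2\le C\|f\|_2$, where $C$ does not depend on $\delta$.*

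*Proof.* Let $\mathcal H$ be the Hilbert space of functions on $\mathbb R$ with norm
$$\|\psi\|_{\mathcal H}^2:=\frac1{2\pi}\int\frac{|\hat\psi|^2}m\,d\omega=c_0\|\psi\|_2^2+c_1\|\dot\psi\|_2^2+\mathcal E(\psi,\psi).$$
Its elements are continuous, and its reproducing kernel is $K$. Let $\mathcal H^o$ be the subspace of functions odd about $T$. For $\psi\in\mathcal H^o$ we have $\int\psi\,d\mu=\frac12(\psi,K*\mu^o)_{\mathcal H}$, and $\|K*\mu^o\|_{\mathcal H}\asymp\|z[\mu]\|_2$ by (7).

By the Riesz theorem, applied in $L^2(Q)$ and in $\mathcal H^o$, the functions $\phi_f$ are exactly the restrictions to $[0,T]$ of elements of $\mathcal H^o$, with control of norms both ways. Now (i) holds because $1/m\le C(1+\omega^2)$. Point (ii) holds because composition with an odd 1-Lipschitz function preserves $\mathcal H^o$ and does not increase the norm. □

### 2.4. The Kelley function

Define
$$R(t):=\liminf_{\omega\to\infty}\frac1{m(\omega)}\int_\Omega\kappa(x,t)\,|G(\omega)(x)|^2\,dx.\tag{10}$$
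Since $\kappa$ is uniformly continuous, $R$ is continuous. Also $R(T)=1$. For compact $N\subset[0,T]$, let $\mathcal Z_N$ be the closure in $L^2(Q)$ of $\{z[\mu];\ \operatorname{supp}\mu\subset N\}$.

**Lemma 2.4.** *Let $z_k\in\mathcal Z_N$, $z_k\rightharpoonup0$, and $r:=\min_NR$. Then $\liminf_k\big(\tilde Q(z_k)-r\|z_k\|_2^2\big)\ge0$.*

*Proof.* By density and (3) we may replace $z_k$ by $z^0[\mu_k]$, with $\operatorname{supp}\mu_k\subset N$. Fix $\eta>0$. Take finitely many $\chi_i\in C_c^\infty(\mathbb R)$ with $\sum\chi_i^2=1$ on $[0,T]$, such that $\kappa(\cdot,t)$ varies by less than $\eta$ in the sup norm on each support. It suffices to show, for $\chi=\chi_i$ and $Y_k:=\chi z_k$, that
$$\liminf_k\int_Q(\kappa-r+2\eta)Y_k^2\ge0.$$

If $\operatorname{supp}\chi$ misses $N$, then $Y_k=L(\dot\chi z_k)\to0$. Otherwise pick $t_*\in N\cap\operatorname{supp}\chi$. If $T\in\operatorname{supp}\chi$, then $\kappa\ge1-\eta$ on the support and $r\le R(t_*)\le1+\eta$, so the integrand is nonnegative.

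In the remaining case, extend $Y_k$ by zero to $\mathbb R$. It solves $\dot Y_k+AY_k=\chi\mu_kB+\dot\chi z_k$, so that
$$\hat Y_k=\widehat{\chi\mu_k}\,G+(i\omega+A)^{-1}\widehat{\dot\chi z_k}.$$
Both $\hat Y_k(\omega)$ and $\widehat{\dot\chi z_k}(\omega)$ are uniformly bounded in $L^2(\Omega)$ and tend weakly to zero for each $\omega$. The resolvent is compact, with norm at most $(1+\omega^2)^{-1/2}$. By dominated convergence the last term tends to zero in $L^2(\mathbb R;L^2(\Omega))$.

For fixed $\omega$, the first term is a multiple of a fixed vector and tends to zero weakly, hence strongly. So bounded frequencies contribute $o(1)$. By Plancherel's theorem, for every $\omega_0$,
$$\int_Q(\kappa(\cdot,t_*)-r+\eta)Y_k^2=\frac1{2\pi}\int_{|\omega|>\omega_0}|\widehat{\chi\mu_k}|^2\int_\Omega(\kappa(\cdot,t_*)-r+\eta)|G|^2\,dx\,d\omega+o(1).$$
By (10), the inner integral is nonnegative when $\omega_0$ is large. □

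**Definition 2.5.** The actuator has *fractional order* $s\in(\frac12,1)$ if $m(\omega)\asymp\omega^{-2s}$ at infinity and the probability measures $|G(\omega)|^2dx/m(\omega)$ have a weak* limit $\nu$ as $\omega\to\infty$.

In that case $R(t)=\int\kappa(\cdot,t)\,d\nu$, and (2) holds with this $s$, because $\|h(t)\|_2^2\le t^{-2}m(1/t)$. The proof of Lemma 2.4 applies to $-\kappa$ as well. Hence, for such actuators,
$$\tilde Q(z[\mu_k])-R(\tau)\|z[\mu_k]\|_2^2\to0\quad\text{if }z[\mu_k]\rightharpoonup0\text{ and }\operatorname{supp}\mu_k\to\{\tau\}.\tag{11}$$

**Proposition 2.6.** *The following actuators satisfy* (1).

(a) *If $B\in L^2(\Omega)$, then* (8) *holds with $s=1$, and $R(t)=\int_\Omega\kappa B^2/\int_\Omega B^2$.*

(b) *Let $M$ be $\partial\Omega$ in the Neumann case, or a smooth closed hypersurface in $\Omega$ (a point if $n=1$). Then $B=g\,dS$, with $0\ne g\in L^\infty(M)$, has fractional order $\frac34$, and $R(t)=\int_M\kappa g^2/\int_Mg^2$.*

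(c) *If $n=2$, $x_0\in\Omega$ and $s\in(\frac12,1)$, then $B=|x-x_0|^{2s-3}$ has fractional order $s$, and $R(t)=\kappa(x_0,t)$.*

*Proof.* Condition (1) holds with $d=n/2$, $n-1$ and $2s-1$ respectively. In case (a), $i\omega G(\omega)\to B$ in $L^2(\Omega)$.

(b) First let $g$ be smooth. Let $\varrho$ be the distance to $M$, $\pi$ the projection onto $M$, $\chi$ a cutoff near $0$, and $\zeta:=\sqrt{i\omega}$. Set $G_0:=\theta\chi(\varrho)(g\circ\pi)e^{-\zeta\varrho}/\zeta$, with $\theta=1$ if $M=\partial\Omega$ and $\theta=\frac12$ otherwise. Then $(i\omega+A)G_0-B$ is a function bounded by $Ce^{-\varrho\sqrt{\omega/2}}$. So $\|G-G_0\|_2=O(\omega^{-5/4})$, and
$$\omega^{3/2}|G|^2dx\rightharpoonup2^{-1/2}\theta^2g^2\,dS.$$
For general $g$, testing the equation of $G$ with $\bar G$ and using the trace inequality gives
$$\omega\|G\|_2^2+\|G\|_{H^1}^2\le C\|g\|_{L^2(M)}\|G\|_2^{1/2}\|G\|_{H^1}^{1/2}.$$
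Thus $\|G\|_2\le C\omega^{-3/4}\|g\|_{L^2(M)}$, and the limit extends by density.

(c) For small $t$, the Gaussian bounds give $0\le h(x,t)\le C(|x-x_0|+\sqrt t)^{2s-3}$, with a reverse bound when $|x-x_0|\le\sqrt t$. So $\|h(t)\|_2^2\asymp t^{2s-2}$, and
$$m(\omega)\asymp\sum_k\frac{b_k^2}{(\omega+\lambda_k)^2}=\int_0^\infty te^{-\omega t}\|h(t/2)\|_2^2\,dt\asymp\omega^{-2s}.$$
Let $\chi$ be smooth, zero near $x_0$, and equal to 1 outside a small ball. Since $\|G\|_{H^1}^2\le2K(0)$, the function $(i\omega+A)(\chi G)$ is bounded in $L^2(\Omega)$. Hence $\|\chi G\|_2^2=O(\omega^{-2})=o(m)$, so that $\nu=\delta_{x_0}$. □

### 2.5. Switching times and critical impulses

Let $U_+$ and $U_-$ be the supports in $[0,T]$ of the measures $(b-\bar u)dt$ and $(\bar u-a)dt$. Set $Z:=\{\Psi=0\}$. The *switching set* $S:=U_+\cap U_-$ is contained in $Z$. On each component of its complement, $\bar u\equiv a$ or $\bar u\equiv b$. Let $S_{\rm arc}$ be the closure of the interior of $S$. It contains all singular arcs.

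A zero $\tau<T$ of $\Psi$ is *regular* if $\Psi$ is $C^1$ near $\tau$ and $\dot\Psi(\tau)\neq0$. Such a zero is isolated in $Z$. The set $S_0$ of points of $S$ that are not regular zeros, the *degenerate switching times*, is therefore compact and contains $S_{\rm arc}$. Set $\sigma(\tau):=|\dot\Psi(\tau)|/(b-a)$ at regular zeros, and $\sigma(\tau):=0$ at the other zeros.

The convex cone $\mathcal C$ of *critical impulses* consists of the finite sums $\mu=\sum_ic_i\delta_{\tau_i}$, with distinct $\tau_i\in Z\setminus\{T\}$, such that $\tau_i\in U_+$ if $c_i>0$ and $\tau_i\in U_-$ if $c_i<0$. On it we define
$$\Gamma(\mu):=\sum_i\sigma(\tau_i)c_i^2 .$$

## 3. Second order necessary and sufficient conditions

We begin with the two main results. *Quadratic growth* means that, for some $\rho>0$,
$$F(u)\ge F(\bar u)+\rho\|y[u]-\bar y\|_2^2\tag{12}$$
for all feasible $u$ with $\|y[u]-\bar y\|_2$ small enough. *Weak quadratic growth* requires (12) only when $\|u-\bar u\|_2$ is small enough, and is implied by quadratic growth. Consider the coercivity condition
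$$\text{there exists }\rho>0\text{ such that }\ \tilde Q(z[\mu])+\Gamma(\mu)\ge\rho\|z[\mu]\|_2^2\ \text{ for all }\mu\in\mathcal C,\tag{13}$$
the strict Kelley condition
$$R>0\ \text{ on }S_0,\tag{14}$$
and the smoothness hypothesis, which holds for the data of Lemma 2.2,
$$\Psi\text{ is }C^1\text{ near each of its zeros in }[0,T)\setminus S_{\rm arc}.\tag{15}$$

**Theorem 3.1.** *Let $B$ satisfy* (1) *and let $\bar u$ be stationary.*

(i) *Conditions* (13) *and* (14) *imply quadratic growth.*

(ii) *Condition* (13) *implies $R\ge\rho$ on $S_{\rm arc}$.*

(iii) *Under* (15), *weak quadratic growth implies* (13).

*Consequently, if* (15) *holds and $R>0$ on $S_0\setminus S_{\rm arc}$, both growth properties are equivalent to* (13).

**Theorem 3.2.** *Let $B$ satisfy* (1) *and have fractional order $s$. Let $y_0\in\operatorname{dom}(A)$, and let $y_d$ be Lipschitz from $[0,T]$ into $L^2(\Omega)$. Then, for every stationary $\bar u$, both growth properties are equivalent to the conjunction of* (13) *and* (14). *The norm in* (12) *is equivalent to $\|w\|_{H^{1-s}(0,T)}$, where $w(t):=\int_0^t(u-\bar u)$.*

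**Remark 3.3.** Under the hypotheses of [6, Theorem 3.1], $Z$ consists of the closed singular arcs and the bang-bang junctions. The primitives of elements of $\mathcal C$ are then dense in the set on the right side of [6, (48)]. By Proposition 2.6(a), our norm is equivalent to $\|w\|_2$, and $R$ is a positive multiple of the Kelley function of [6]. So Theorem 3.1 recovers the sufficiency of coercivity on that set, and the equivalence when there is no bang-bang junction. At a regular bang-bang junction, no sign condition on $R$ is needed, and the necessary and sufficient condition contains the term $\Gamma$, which is absent from [6].

The next result bounds from below the curvature, in the sense of [10], of the control constraint.

**Proposition 3.4.** *Let $v_k$ be admissible and $\varepsilon_k\downarrow0$. Assume that $z[v_k]/\varepsilon_k\rightharpoonup z$ and $2\varepsilon_k^{-2}\int\Psi v_k\to\beta<\infty$. Then there exist $\mu_l\in\mathcal C$ with $z[\mu_l]\to z$ strongly and $\limsup_l\Gamma(\mu_l)\le\beta$.*

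*Proof.* The function $\Xi(z'):=\inf\{\frac12\Gamma(\mu);\ \mu\in\mathcal C,\ z[\mu]=z'\}$ is convex, proper and nonnegative on $L^2(Q)$. Its l.s.c. hull is therefore $\Xi^{**}$. So it suffices to prove that $(f,z)-\beta/2\le\Xi^*(f)$ whenever
$$\Xi^*(f)=\sup_{\mu\in\mathcal C}\sum_i\big(c_i\phi_f(\tau_i)-\tfrac12\sigma(\tau_i)c_i^2\big)<\infty.$$

Fix $\delta>0$, let $\psi:=\phi_{f_\delta}$ be given by Lemma 2.3, and set
$$P:=\{t\in U_+;\ \phi_f(t)\ge\delta\}\cup\{t\in U_-;\ \phi_f(t)\le-\delta\}.$$
This compact set does not contain $T$, and $\psi v_k\le0$ a.e. outside it. Since $\Xi^*(f)<\infty$, every point of $Z\cap P$ is a regular zero. So $Z\cap P$ is finite, and
$$\sum_{\tau\in Z\cap P}\frac{\phi_f(\tau)^2}{2\sigma(\tau)}\le\Xi^*(f).$$

For large $k$, the function $(\varepsilon_k\psi-\Psi)v_k$ is nonpositive outside fixed small neighborhoods $J_\tau$ of the points $\tau\in Z\cap P$. Suppose $\phi_f(\tau)\ge\delta$; the other case is symmetric. Then $\psi\ge0$ on $J_\tau$, and the function can be positive only where $v_k>0$. This forces $\Psi\ge0$, which holds on one side of $\tau$ only. Hence
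$$\int_{J_\tau}(\varepsilon_k\psi-\Psi)v_k\le(b-a)\int_{J_\tau\cap\{\Psi\ge0\}}(\varepsilon_k\psi-\Psi)_+\le\varepsilon_k^2\frac{\psi(\tau)^2}{2\sigma(\tau)}+o(\varepsilon_k^2).$$
Summing over $\tau$ and dividing by $\varepsilon_k^2$, we get $(f_\delta,z)-\beta/2\le\Xi^*(f)$.

As $\delta\downarrow0$, the $f_\delta$ stay bounded, and $(f_\delta,z[\mu])\to(f,z[\mu])$ for every measure $\mu$. Since $z\in\mathcal Z_{[0,T]}$, it follows that $(f_\delta,z)\to(f,z)$. □

*Proof of Theorem 3.1.* a) We claim that each $\tau\in[0,T)\setminus S_0$ has a neighborhood $J$ such that, for admissible $v$,
$$\|v\|_{L^1(J)}^2\le C\Big(\|z[v]\|_2^2+\int_0^T\Psi v\Big).\tag{16}$$
If $\tau\notin S$, then $v$ has a fixed sign near $\tau$, and we test it with a bump function $\phi_f$, using Lemma 2.3(i). If $\tau$ is a regular zero, then $\|v\|_{L^1(J)}\le2(b-a)r+Cr^{-1}\int\Psi v$ for all $r>0$, and we optimize in $r$.

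b) Assume (13) and (14), and suppose that quadratic growth fails. By Lemma 2.1 there are admissible $v_k\ne0$ with $\varepsilon_k:=\|z[v_k]\|_2\to0$ such that $z_k:=z[v_k]/\varepsilon_k$ satisfies
$$2\varepsilon_k^{-2}\int_0^T\Psi v_k+\tilde Q(z_k)\le o(1).\tag{17}$$
Along a subsequence, $z_k\rightharpoonup z$ and the first term has a finite limit $\beta$. By Proposition 3.4 and (13),
$$\beta+\tilde Q(z)\ge\rho\|z\|_2^2.$$

Let $N$ be a compact neighborhood of $S_0\cup\{T\}$ in $[0,T]$ with $r:=\min_NR>0$. By (16), $v_k/\varepsilon_k$ is bounded in $L^1$ outside $N$. The image of this part under $z$ converges strongly along a subsequence. Thus $z_k-z$ is, up to a term tending to zero, a weakly null sequence of $\mathcal Z_N$.

We have $\tilde Q(z_k)=\tilde Q(z)+\tilde Q(z_k-z)+o(1)$ and $\|z_k-z\|_2^2\to1-\|z\|_2^2$. Lemma 2.4 and (17) then give
$$0\ge\rho\|z\|_2^2+r(1-\|z\|_2^2)\ge\min(\rho,r).$$
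This contradiction proves (i).

c) Assume (13), and let $J\subset S$ be an open interval. Impulses of either sign in $J$ are critical, with $\Gamma=0$. Using Riemann sums, $\tilde Q(z[v])\ge\rho\|z[v]\|_2^2$ for all $v\in C_c(J)$.

Fix $t_*\in J$, a sequence $\omega_k$ realizing (10) at $t_*$, and $\chi\in C_c^\infty(J)$. Set $g_k:=G(\omega_k)/\sqrt{m(\omega_k)}$ and $v_k:=\chi e^{i\omega_kt}/\sqrt{m(\omega_k)}$. Then
$$z^0[v_k]=\chi e^{i\omega_kt}g_k-L(\dot\chi e^{i\omega_kt}g_k).$$
Since $e^{i\omega_kt}g_k\rightharpoonup0$ in $L^2(Q)$, compactness of $L$ and (3) give $z[v_k]-\chi e^{i\omega_kt}g_k\to0$. Adding the inequalities for the real and imaginary parts of $v_k$, we get
$$\liminf_k\int_Q\chi^2\kappa|g_k|^2\ge\rho\int\chi^2.$$
Shrinking the support of $\chi$ to $t_*$ gives $R(t_*)\ge\rho$. Point (ii) follows by continuity of $R$.

d) Assume (15) and weak quadratic growth. Let $c\delta_\tau$ be an atom of some $\mu\in\mathcal C$, say with $c>0$. Set $J:=(\tau-\eta,\tau+\eta)\cap[0,T]$ with $\eta$ small. For small $\varepsilon$ we construct an admissible nonnegative variation on $J$ with mass $\varepsilon c$.

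If $\int_{J\cap Z}(b-\bar u)>0$, take a multiple of $(b-\bar u)1_{J\cap Z}$. Its integral against $\Psi$ is zero. This case always occurs when $\tau\in S_{\rm arc}$.

Otherwise $\Psi$ is $C^1$ on $J$ and, since $\tau\in U_+$, it is positive at some $t'\in J$. Let $\tau'$ be the zero between $\tau$ and $t'$ closest to $t'$. Take the value $b-a$ on the interval of length $\varepsilon c/(b-a)$ going from $\tau'$ towards $t'$. The integral against $\Psi$ is
$$\frac{\varepsilon^2c^2|\dot\Psi(\tau')|}{2(b-a)}+o(\varepsilon^2),$$
and $|\dot\Psi(\tau')|/(b-a)\to\sigma(\tau)$ as $\eta\downarrow0$.

Treat negative atoms symmetrically, and add the variations. We obtain admissible $v_\varepsilon$ with $\|v_\varepsilon\|_2\to0$ and
$$\limsup_{\varepsilon\downarrow0}2\varepsilon^{-2}\int\Psi v_\varepsilon\le\Gamma(\mu)+o_\eta(1),\qquad\|z[v_\varepsilon]/\varepsilon-z[\mu]\|_2\le o_\eta(1).$$
The second estimate comes from the continuity of $t\mapsto z[\delta_t]$. Insert $v_\varepsilon$ in (12), use Lemma 2.1, and let $\varepsilon\downarrow0$, then $\eta\downarrow0$. This gives (13). □

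To prove Theorem 3.2, we show that $R$ also governs the leading singularity of $\dot\Psi$. This replaces the classical identity $R=-\partial\ddot\Psi/\partial u$. Extend $\bar u$ by zero to $\mathbb R$, and set $\Theta:=K'*\bar u$.

**Proposition 3.5.** *Under the hypotheses of Theorem 3.2, as $t_1,t_2\to\tau\in[0,T)$,*
$$\dot\Psi(t_2)-\dot\Psi(t_1)=R(\tau)\big(\Theta(t_2)-\Theta(t_1)\big)+o(|t_2-t_1|^{2s-1}).\tag{18}$$

*Proof.* Let $\ell:=t_2-t_1>0$. Set $\kappa_\tau:=\kappa(\cdot,\tau)$, $Y:=h*\bar u$, $g:=\bar f-\kappa_\tau Y$, and
$$K_\tau(t):=\int_0^\infty(h(r),\kappa_\tau h(r+|t|))\,dr.$$
Then
$$\Psi(t)=\alpha+\Lambda g(t)+(K_\tau*\bar u)(t)-\int_T^\infty(h(r-t),\kappa_\tau Y(r))\,dr,$$
and the last term is smooth near $\tau$.

a) We treat $\Lambda g$. As in Lemma 2.2, with values in $L^2(\Omega)$, the function $Y$ is $C^s$, while $\bar y-Y$, $\bar p$ and $y_d$ are $C^\theta$ for all $\theta<1$. Therefore
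$$\bar f(t)-\bar f(t')=\big[1-3\gamma\bar p(t)(\bar y(t)+\bar y(t'))\big](Y(t)-Y(t'))+O(|t-t'|^\theta).$$
The bracket tends uniformly to $\kappa_\tau$ as $t,t'\to\tau$. So the $C^s$ seminorm $[g]_J$ of $g$ on a closed interval $J$, a neighborhood of $\tau$ in $[0,T)$, tends to zero as $J$ shrinks.

Let $g_1$ equal $g$ on $J$, extended continuously by constants. Near $\tau$, $\Lambda g$ differs from $\int_t^\infty(h(r-t),g_1(r))\,dr$ by a smooth function. As in (5), the derivative of this integral is $-\int_t^\infty(\dot h(r-t),g_1(r)-g_1(t))\,dr$. In its increment between $t_1$ and $t_2$, the range $r\le t_2+\ell$ contributes at most $C[g]_J\int_0^{2\ell}r^{2s-2}dr$. The rest is
$$(h(\ell),g_1(t_1)-g_1(t_2))-\int_{t_2+\ell}^\infty\big(\dot h(r-t_2)-\dot h(r-t_1),\,g_1(r)-g_1(t_1)\big)\,dr.$$
By (2) this is bounded by $C[g]_J\big(\ell^{2s-1}+\ell\int_\ell^\infty r^{2s-3}dr\big)$. The total is at most $C[g]_J\ell^{2s-1}$. Since $J$ is arbitrary, the increment of $(\Lambda g)'$ is $o(\ell^{2s-1})$.

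b) Set $H:=K_\tau-R(\tau)K$. Since $\hat K_\tau=\int_\Omega\kappa_\tau|G|^2$, we have $|\hat H|\le Cm$, and $\hat H=o(m)$ at infinity. Let $H_\ell(t):=\ell^{2-2s}H'(\ell t)$. By (2),
$$|H_\ell(t)|\le C|t|^{2s-2},\qquad|H_\ell'(t)|\le C|t|^{2s-3}.$$
The Fourier transform $i\omega\ell^{-2s}\hat H(\omega/\ell)$ of $H_\ell$ tends pointwise to zero and is bounded by $C|\omega|^{1-2s}$. So $H_\ell\to0$ as distributions and, by equicontinuity, pointwise for $t\ne0$. By dominated convergence,
$$\int|H'(t+\ell)-H'(t)|\,dt=\ell^{2s-1}\int|H_\ell(t+1)-H_\ell(t)|\,dt=o(\ell^{2s-1}).$$
As $\bar u$ is bounded, (18) follows. □

*Proof of Theorem 3.2.* In view of Lemma 2.2, Theorem 3.1 and (8), it remains to show that weak quadratic growth implies (14). We already know that it implies (13). Suppose that $\tau\in S_0$ and $R(\tau)\le0$. Then $\tau<T$ and $\dot\Psi(\tau)=0$. Set
$$\vartheta(\ell):=K(0)-K(\ell)=\frac1{2\pi}\int m(\omega)(1-\cos\omega\ell)\,d\omega\asymp\ell^{2s-1}.$$

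a) Let $\mu=\delta_{t_1}-\delta_{t_2}$, with $t_1,t_2\to\tau$ and $\ell:=t_2-t_1>0$. By (6), $\|z^0[\mu]\|_2^2=2\vartheta(\ell)+O(\ell^2)$. The scalar product of $z^0[\mu]$ with $\chi(t)e_k$, for continuous $\chi$, is $O(\ell)$. So $z^0[\mu]$ tends weakly to zero after normalization. By (3) and (11),
$$\|z[\mu]\|_2^2=(2+o(1))\vartheta(\ell),\qquad\tilde Q(z[\mu])=(2R(\tau)+o(1))\vartheta(\ell).$$
Thus (13) is contradicted by any sequence of such pairs in $S$ for which
$$\Gamma(\mu)\le(2|R(\tau)|+o(1))\vartheta(\ell).\tag{19}$$

b) Suppose that $\tau$ is not isolated in $S$. If it is not a limit of regular zeros, there are pairs with $\Gamma(\mu)=0$, and (19) holds.

Otherwise, note that each regular zero in $(0,T)$ separates a maximal arc where $\bar u=a$ from one where $\bar u=b$. So there are arcs $I=(t_1,t_2)$ of both kinds, with endpoints in $S$, that tend to $\tau$.

Set $\theta(r):=K'(t_2-r)-K'(t_1-r)$. Since $K$ is even, and convex on $(0,\infty)$, we have $\theta\ge0$ outside $I$. Also $\int_{\mathbb R}\theta=0$ and $\int_{\mathbb R\setminus I}\theta=2\vartheta(\ell)$.

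If $b\ge0$, then $\bar u\le b$ on $\mathbb R$. Choosing arcs where $\bar u=a$, we get
$$\Theta(t_2)-\Theta(t_1)=\int_{\mathbb R\setminus I}(\bar u-a)\,\theta\le2(b-a)\vartheta(\ell).$$
As $\Psi\ge0$ on $I$ and vanishes at its ends, $(b-a)\Gamma(\mu)=\dot\Psi(t_1)-\dot\Psi(t_2)$. So (18) gives (19). If $b<0$, then $\bar u\ge a$ on $\mathbb R$, and the same argument applies to the arcs where $\bar u=b$.

c) Suppose that $\tau$ is isolated in $S$. Then $\tau>0$ and, say, $\bar u=a$ just before $\tau$ and $\bar u=b$ just after. Near $\tau$, the function $\Theta(t)-(b-a)K(t-\tau)$ is smooth. By (18),
$$\dot\Psi(t)=\big(-R(\tau)(b-a)+o(1)\big)\vartheta(|t-\tau|).$$
Since $\Psi\le0$ just after $\tau$, we must have $R(\tau)=0$. Hence $\Psi(t)=o(|t-\tau|^{2s})$.

The variation $v_\ell:=(b-a)(1_{(\tau-\ell,\tau)}-1_{(\tau,\tau+\ell)})$ is admissible, and $\int\Psi v_\ell=o(\ell^{2s+1})$. By (6), using the frequencies between $1/\ell$ and $2/\ell$,
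$$\|z^0[v_\ell]\|_2^2=\frac1{2\pi}\int m|\hat v_\ell|^2+O(\ell^4)\ge c\,\ell^{2s+1}.$$
The scalar products of $z^0[v_\ell]$ with $\chi(t)e_k$ are $O(\ell^2)$, so it tends weakly to zero after normalization. By (11) and (4), $F(\bar u+v_\ell)-F(\bar u)=o(\|z[v_\ell]\|_2^2)$. This contradicts weak quadratic growth. □

## 4. Existence of a singular arc

From numerical experiments, [6, section 4] conjectures that a singular arc occurs in the Neumann control of the linear heat equation on $(0,1)$, with $T=20$ and $|u|\le1$. Up to the sign convention for the flux, this is the case $B=\delta_0$ of the next result. The proof uses the sliding method [5] for the form $\mathcal E$.

**Theorem 4.1.** *Consider the Neumann case with $\gamma=\alpha=0$, $y_0=1$, $y_d=0$, $a<0<b$ and $T>2/|a|$. Let $B\notin L^2(\Omega)$ satisfy* (1), *with $B(\bar\Omega)=|\Omega|=1$. Then there is $t_0\in(0,2/|a|]$ such that the optimal control equals $a$ on $(0,t_0)$, and is continuous and strictly increasing on $(t_0,T)$, with values in $(a,0)$. In particular $(t_0,T)$ is a singular arc.*

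*Proof.* a) Let $\lambda_k':=\lambda_k-1$, so that $\lambda_0'=0$ and $b_0^2=1$. Set
$$K_0(t):=-\frac{|t|}2+\sum_{k\ge1}\frac{b_k^2e^{-\lambda_k'|t|}}{2\lambda_k'},\qquad m_0(\omega):=\sum_{k\ge0}\frac{b_k^2}{\omega^2+\lambda_k'^2}.$$
We have $\Psi(t)=(1+z[\bar u],z[\delta_t])$. Computing as in (6),
$$\Psi(t)=T-t+(K_0*\bar u^o)(t).$$
This formula extends $\Psi$ to a function on $\mathbb R$, odd about $T$. The function $\dot\Psi+1=K_0'*\bar u^o$ is continuous, decays exponentially, and has Fourier transform $i\omega m_0\widehat{\bar u^o}$.

Apply (9) to $m_0$. Since $\omega^2m_0$ tends to $1$ at zero and to $\infty$ at infinity, we get $c_0=c_1=0$ and $\int t^2j=2$. The kernel $j$ is positive and strictly decreasing in $|t|$. For Lipschitz $\phi$ with compact support, $\mathcal E(\Psi,\phi)$ converges absolutely, and the term $T-t$ contributes zero. Plancherel's theorem, applied to the increments, gives
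$$\mathcal E(\Psi,\phi)=\int_{\mathbb R}\bar u^o\phi.\tag{20}$$

b) We show that $\Psi\ge0$ on $(-\infty,T]$. Let $\phi$ be the odd extension of $\min(\Psi,0)$ from this half-line. It has compact support, and $\int\bar u^o\phi\le0$ by stationarity. Since $(\Psi-\phi)\phi=0$,
$$\mathcal E(\Psi-\phi,\phi)=-2\iint_{t,t'<T}\Psi_+(t)\phi(t')\big[j(t-t')-j(2T-t-t')\big]\ge0.$$
By (20), $\mathcal E(\phi,\phi)\le0$, so $\phi=0$.

c) We show that $\Psi$ is nonincreasing. For $\ell>0$, the function $\phi:=(\Psi(\cdot+\ell)-\Psi)_+$ has compact support. Where $\phi(t)>0$, either $\Psi(t+\ell)>0$ or $\Psi(t)<0$.

In the first case $t+\ell<T$ by b). Then, a.e., either $\bar u^o(t+\ell)=a$, or $t+\ell<0$ and $\bar u^o$ vanishes at both times. So $\bar u^o(t+\ell)\le\bar u^o(t)$. The same inequality holds in the second case, by symmetry. Applying (20) to $\phi$ and to its translate,
$$\mathcal E(\phi,\phi)\le\mathcal E(\Psi(\cdot+\ell)-\Psi,\phi)\le0,$$
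so $\phi=0$.

d) The zero set of $\Psi$ is thus an interval $[t_0,2T-t_0]$. At times in $(0,T)$ before $t_0$ we have $\bar u=a$. After $t_0$, (20) gives
$$\bar u(t)=-\int_{-\infty}^{t_0}\Psi(r)\big[j(t-r)-j(2T-t-r)\big]\,dr.$$
This function is continuous, negative and strictly increasing for $t<T$. Being at least $a$, it is larger than $a$.

It remains to locate $t_0$. Since $\bar u\le0$, and $K_0'(-r)\ge K_0'(r-2T)$ for $r\in(0,T)$, we have $\dot\Psi(0)\le-1$. This excludes $t_0\le0$. Since $K_0(r)-K_0(2T-r)\ge T-r$,
$$0\le\Psi(0)\le T+a\int_0^{t_0}(T-r)\,dr\le T-\tfrac12|a|Tt_0.$$
Hence $t_0\le2/|a|<T$. □

## 5. Conclusion

The second order theory of [6] extends to all actuators satisfying (1). The frequency response $(i\omega+A)^{-1}B$ determines both the growth norm and the Kelley function. For actuators of fractional order and regular data, quadratic growth is characterized at every stationary control.

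Two questions are not settled here. For actuators that do not have a fractional order, we have proved the necessity of the strict Kelley condition only on $S_{\rm arc}$. Also, Dirichlet boundary control and point sources in dimension $n\ge2$ do not satisfy (1). Impulses then have infinite energy, so the cone $\mathcal C$ would have to be replaced.
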